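# A dichotomy for variable branching on compact MIP formulations

Claude

*Autonomous unpublished manuscript*

**Abstract** Reformulating a mixed integer program (MIP) can reduce its worst-case number of branch-and-bound nodes. We study the limits of this for linear and semidefinite MIPs whose constraints do not depend on the objective. Trees branch on single variables and may depend on the objective arbitrarily. Our main result is a dichotomy for every 0-1 problem that has polynomially bounded integer weights and is closed under taking independent copies of an instance. If polynomial-size MIPs solve its $n$-variable instances in $2^{O(n^{1-\delta})}$ nodes for some $\delta>0$, then other polynomial-size MIPs certify the optimal value at the root. Combined with a recent extension complexity bound of Pelleriti and Pokutta, the method gives two more results. For weighted clique, there are graphs of degeneracy at most $d$ on which every polynomial-size MIP needs $2^{\Omega(d/\log d)}$ nodes. For binary quadratic optimization on any graph, the best node count of quasi-polynomial-size MIPs is governed by the number of vertex deletions needed to reach small treewidth, up to polylogarithmic factors in the exponent and in the treewidth.

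**Keywords** integer program · branch-and-bound · extended formulation · clique · degeneracy · treewidth

## 1 Introduction

Given a graph $G=(V,E)$ with integer vertex weights $c$, a heaviest clique can be found by solving

$$
\max\ \{\,c^\top x \;:\; x_u+x_v\le 1 \ \text{ for all nonadjacent } u\ne v,\quad x\in\{0,1\}^V\}. \tag{1}
$$

Naderi, Buchanan, and Walteros [25] showed that the worst-case behavior of branch-and-bound on this problem depends on the model. With unit weights, model (1) can take $\Theta(\varphi^{|V|})$ nodes, where $\varphi$ is the golden ratio. Their polynomial-size disjunctive model takes $O(\varphi^d|V|)$ nodes, where $d$ is the degeneracy. They asked what valid inequalities or the Lovász theta bound could guarantee. More broadly, they asked when a poor guarantee for a problem can be repaired by a new formulation.

The last question concerns all formulations at once. Some convention is needed, since a formulation that knows $c$ could simply contain the constraint $c^\top x\le \mathrm{opt}(c)$. We adopt the one used for extended formulations: the constraints may depend on the feasible set in any way, but not on the objective.

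Extension complexity then tells us when the root relaxation must be weak, but it says little about the tree. If one tree with $T$ leaves served every objective, the union of its leaves [2] would be an extended formulation roughly $T$ times larger than the MIP. However, a solver grows a different tree for each objective, and the designer may supply any integer variables for it to branch on.

**Contributions for Arbitrary MIPs.** In Section 3, we show how to remove branching. Suppose a MIP of size $N$ solves $k$ independent copies of an $m$-variable instance with at most $T$ leaves per objective. For weights in $[-1,1]$, we obtain a relaxation of one copy whose additive gap is roughly $m\sqrt{\ln N\ln T/k}$ and whose size does not depend on $T$ (Theorem 1).

This yields a dichotomy for every 0-1 problem with polynomially bounded integer weights that is closed under taking copies (Theorem 2). Either polynomial-size MIPs need no branching, or no polynomial-size MIPs achieve $2^{O(n^{1-\delta})}$ nodes for any $\delta>0$. The dichotomy holds for linear and for semidefinite bounds, and for every fixed approximation factor. With binary variables, it also holds under unlimited restarts and learning of short conflicts.

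**Contributions for Clique and Quadratic MIPs.** In Section 4, we give graphs on at most $d$ vertices for which every clique MIP has $\ln N\cdot\ln(2T)=\Omega(d)$ under 0-1 weights (Theorem 3). For weighted clique, polynomial-size models can therefore improve the exponent of [25] by at most a logarithmic factor, even with semidefinite bounds.

In Section 5, we treat binary quadratic optimization on an arbitrary graph. A natural strategy is to branch on a vertex set whose removal leaves small treewidth, and to convexify the rest. Among quasi-polynomial-size MIPs, this strategy is optimal on *every* graph, up to polylogarithmic factors in the exponent and in the treewidth (Theorem 4). Sections 4 and 5 use a lower bound from the preprint [26], while Theorems 1 and 2 do not. We conclude in Section 6.

## 2 Background and Literature Review

### 2.1 MIP terminology

A *system* is a set $R=\{v\in\mathbb R^q : M_0+\sum_j v_jM_j\succeq 0\}$ given by real symmetric matrices. It is *linear* if the matrices are diagonal. Its *size* is $q$ plus the order of the matrices, so appending a variable or a linear inequality adds one. All of our constructions turn linear systems into linear systems.

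Let $X\subseteq\{0,1\}^n$ be nonempty, and write $\mathrm{opt}(c)=\max_{x\in X}c^\top x$. A *relaxation* of $X$ is a system with $n$ designated variables $x$ whose projection onto those variables contains $X$.

A *MIP* also has $p\ge1$ variables $y$ that are declared integer, and these may overlap with $x$. It *covers* $X$ if every $x\in X$ extends to a point of $R$ with integer $y$. We fix one such extension and denote its integer part by $y(x)$. The MIP is a *model* of $X$ if, in addition, no other $x$ extends in this way. We denote the size of a MIP by $N$ and assume $N\ge3$. Note that $N\ge\max\{n,p\}$.

A *box* is a product of $p$ closed intervals with integer or infinite endpoints, and $R(B)=\{v\in R: y\in B\}$. In a *tree*, each internal node branches on a disjunction $y_j\le a$ or $y_j\ge a+1$ with $a\in\mathbb Z$. Every node thus has a box, and the boxes of the leaves partition $\mathbb Z^p$. A tree *proves* an inequality if the inequality holds on $R(B)$ for every leaf box $B$.

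For an integer objective $c$ and $\rho\ge1$, a tree *$\rho$-solves* $c$ if it proves $c^\top x<\rho\,\mathrm{opt}(c)+1$. It *solves* $c$ if this holds with $\rho=1$. Every completed run of branch-and-bound produces a tree that solves $c$, whatever its branching rule, node selection, and heuristics. An objective is solved *at the root* if the one-node tree solves it. This is a statement about the root bound and does not require an integral root solution.

### 2.2 Lower bounds for trees and formulations

Exponential tree sizes are known for specific formulations, even with general disjunctions [10, 11]. Independent copies of a small instance are a familiar source of examples [3, 8]. Those arguments use a relaxation that is itself a product, whereas the MIPs considered here may couple the copies arbitrarily. In the other direction, small trees can outperform lift-and-project hierarchies [9]. Moreover, every binary program has an extended formulation, possibly of exponential size, with a linear-size tree [12].

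Lower bounds for all relaxations go back to Yannakakis [30]. Strong bounds are now known for linear programs [4, 15, 28] and semidefinite programs [20, 21, 26].

The closest work to ours extends such bounds to MIPs [5, 17, 29]. In particular, Cevallos, Weltge, and Zenklusen [5] convert a MIP with few *integer variables* into an approximate extended formulation. This does not bound the number of nodes, since a MIP with many integer variables may still have a small tree for each objective.

Our Lemma 1 adapts the large-rectangle argument of Impagliazzo and Williams [18] from communication complexity. Isolating one of many copies and then applying minimax is a common pattern in direct product theorems; see, e.g., [13]. The sampling step in Lemma 3 follows [22].

### 2.3 Results that we use

The first result restates the bounded differences inequality.

**Proposition 1 (McDiarmid [24])** *Let $f$ be a function of $k$ independent random variables that changes by at most $D$ when one argument is changed. If $\Pr[f\le a]\ge e^{-\Lambda}$, then $\mathbb E f\le a+D\sqrt{k\Lambda/2}$.*

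For the second, consider $r$ equations $A\alpha=b$ over $\mathbb F_2$ in $h$ unknowns, with three unknowns per equation. Following [14], define a graph $G_r$ on the $8r$ pairs $(j,a)$, where $a$ assigns values to the unknowns of equation $j$. Two distinct vertices are adjacent if their assignments are consistent.

For $\alpha,\sigma\in\mathbb F_2^h$, let $x^\alpha$ indicate the clique of vertices that agree with $\alpha$. Let $c^\sigma$ indicate the vertices $(j,a)$ whose three values sum to $(b+A\sigma)_j$. Put $X_r=\{x^\alpha:\alpha\in\mathbb F_2^h\}$ and $C_r=\{c^\sigma:\sigma\in\mathbb F_2^h\}$.

**Proposition 2 (Pelleriti and Pokutta [26])**

1. *There are constants $\Delta\in\mathbb N$ and $\kappa>0$ such that, for every large multiple $r$ of $\Delta$, the equations can be chosen as follows. Each unknown occurs in exactly $\Delta$ equations. Every clique of $G_r$ has weight at most $3r/4$ under every $c\in C_r$. Every relaxation of $X_r$ on which $c^\top x\le 7r/8$ for all $c\in C_r$ has size at least $e^{\kappa r}$.*
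2. *For every fixed $\rho\ge1$ and all large $n$, there is an $n$-vertex graph such that every relaxation of its cliques on which $c^\top x\le\rho\,\mathrm{opt}(c)$ for all $c\in\{0,1\}^n$ has size $e^{\Omega(n)}$.*

Part 1 is Main Theorem 2 of [26] with thresholds $1/4$ and $1/8$. Indeed, $r-(c^\sigma)^\top x^\alpha$ counts the violated equations of $A\alpha=b+A\sigma$, and every clique is contained in some $x^\alpha$. Part 2 is their Main Theorem 4 for the complement graph.

**Proposition 3 (Chekuri and Chuzhoy [6, 7]; Robertson, Seymour, and Thomas [27])**

1. *For a fixed polylogarithmic function, a graph of treewidth $w$ has $k$ vertex-disjoint subgraphs of treewidth at least $t$ whenever $kt^2\le w/\operatorname{polylog}(w)$.*
2. *For a fixed polynomial, every planar graph on $s$ vertices is a minor of every graph of treewidth at least $\operatorname{poly}(s)$.*

## 3 Worst-Case Analysis for Arbitrary MIPs

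We first find one subproblem that contains many solutions and is pruned for many objectives. We then extract from it a function on a single copy of the instance. Finally, we average several such functions to obtain a relaxation.

### 3.1 Shared boxes

Different trees need not have any leaf in common. Nevertheless, a short list of boxes reaches inside a leaf of every small tree.

**Lemma 1** *Fix a finitely supported probability distribution on $\mathbb Z^p$. Let $s=\lfloor\log_{3/2}T\rfloor$ and $K=(2p+1)^s$. There is a list of at most $K$ boxes, each of probability at least $1/K$, such that every tree with at most $T$ leaves has a leaf whose box contains a listed box.*

*Proof* Let $\eta=1/(2p+1)$. Take a box $B$ of positive probability and condition on $y\in B$. Let $l_j$ be the smallest integer with $\Pr[y_j\le l_j]\ge\eta$, and let $u_j$ be the largest integer with $\Pr[y_j\ge u_j]\ge\eta$. The *offspring* of $B$ are the $2p$ tails

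$$B\cap\{y_j\le l_j\},\qquad B\cap\{y_j\ge u_j\}\qquad(j=1,\dots,p),$$

together with the core $B\cap\{l\le y\le u\}$. Each tail has conditional probability at least $\eta$. So does the core, because each of the $2p$ events $y_j<l_j$ and $y_j>u_j$ has conditional probability less than $\eta$.

For every box $D$, some offspring is contained in $D$ or disjoint from $D$. Indeed, if $D$ has a lower bound above some $l_j$ or an upper bound below some $u_j$, then it misses the corresponding tail. Otherwise, it contains the core.

Start from $\mathbb R^p$ and list the boxes of generation $s$. There are at most $K$ of them, and each has probability at least $1/K$.

Now fix a tree, and let $\lambda(B)$ count the leaves whose boxes meet $B$. Suppose $\lambda=\lambda(B)\ge2$. Walk down from the root, always moving to a child that has at least half of the current node's counted leaves. Stop when at most $2\lambda/3$ of them remain. At that point more than $\lambda/3$ remain. Let $D$ be the box of this node.

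An offspring inside $D$ meets only leaves below this node, and an offspring disjoint from $D$ meets none of them. So some offspring meets at most $2\lambda/3$ leaves. If instead $\lambda(B)=1$, every offspring meets just one leaf.

Since $(2/3)^sT<2$, some listed box meets exactly one leaf. All of its integer points lie in the box of that leaf, and hence the whole box does. □

For a box $B$, let $Q_B$ be the projection of $R(B)$ onto the $x$ variables, intersected with the unit cube. Call $B$ *tight* if it is the smallest box containing some nonempty set of points $y(x)$. There are finitely many tight boxes.

**Lemma 2** *Suppose a MIP of size $N$ covers $X$, and let $\Lambda=5\ln N\ln T$. Consider a random point of $X$ and a random member of a finite set of inequalities, each of which is proved by a tree with at most $T$ leaves. There is a tight box $B$ such that*

$$\Pr[\text{the point lies in }Q_B]\ge e^{-\Lambda}\qquad\text{and}\qquad\Pr[\text{the inequality holds on }Q_B]\ge e^{-\Lambda}.$$

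*Proof* Apply Lemma 1 to the distribution of $y(x)$. Since $2p+1\le N^2$ and $\log_{3/2}T\le2.5\ln T$, we have $K\le e^\Lambda$. Each inequality holds on $R(B)$ for some listed box $B$. So one listed box serves the random inequality with probability at least $1/K$. It also contains $y(x)$ with probability at least $1/K$. Both properties survive when we shrink it to the smallest box containing the same points $y(x)$. □

### 3.2 Potentials

The set $Q_B$ may miss most solutions and violate most of the inequalities. To repair this, we work with a soft version of a relaxation that can be averaged.

**Definition 1** A *potential of size $S$* is a function $F:[0,1]^m\to\mathbb R$ that is 1-Lipschitz in the $\ell_1$ norm and has the form

$$F(u)=\sup\{f:(u,f,v)\in R_F\text{ for some }v\}$$

for a system $R_F$ of size at most $S$. Given target values $\beta(c)$, its *loss* at an objective $c$ and a solution $x$ is

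$$L_F(c,x)=\max_{u\in[0,1]^m}\big[F(u)+c^\top u\big]-\beta(c)-F(x).$$

The loss is a function of $c$ plus a function of $x$. Its expectation therefore depends only on the two marginal distributions. We will also use the identity

$$\max_{u\in[0,1]^m}\big[c^\top u-\|z-u\|_1\big]=c^\top z\qquad\text{for } c\in[-1,1]^m,\ z\in[0,1]^m. \tag{2}$$

For example, suppose $-F$ is the $\ell_1$ distance to a set $Q$ with $X\subseteq Q\subseteq[0,1]^m$. By (2), the loss is the amount by which the bound from $Q$ exceeds the target. The next lemma is a converse that needs small loss only on average.

**Lemma 3** *Let $X\subseteq\{0,1\}^m$ and $C\subseteq[-1,1]^m$ be finite and nonempty. Suppose a finitely supported random potential $F$ of size $S$ has $\mathbb E\,L_F(c,x)\le\gamma$ for every $c\in C$ and $x\in X$. Then, for every $\varepsilon\in(0,m]$, the set $X$ has a relaxation of size $O(Sm^2\varepsilon^{-2}\ln(2|C||X|))$ on which $c^\top x\le\beta(c)+\gamma+\varepsilon$ for all $c\in C$.*

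*Proof* By the Lipschitz property, $L_F(c,x)+\beta(c)$ lies in $[-m,2m]$. Draw independent samples $F_1,\dots,F_s$, where

$$s=\lceil18m^2\varepsilon^{-2}\ln(2|C||X|)\rceil.$$

By Hoeffding's inequality, their average loss at a fixed pair exceeds $\gamma+\varepsilon/2$ with probability at most $e^{-s\varepsilon^2/(18m^2)}\le1/(2|C||X|)$. So we can fix samples whose average loss is at most $\gamma+\varepsilon/2$ at every pair.

Let $\bar F=\frac1s\sum_iF_i$, and let $x^*$ minimize $\bar F$ over $X$. Consider the system with designated variables $u$ given by

$$u\in[0,1]^m,\qquad (u,f_i,v_i)\in R_{F_i}\ \ (i=1,\dots,s),\qquad \frac1s\sum_i f_i\ge\bar F(x^*)-\frac\varepsilon2 .$$

It has the claimed size. Every $x\in X$ is feasible as $u$, because $\bar F(x)\ge\bar F(x^*)$ and each supremum can be approached within $\varepsilon/2$. Finally, every feasible $u$ and every $c\in C$ satisfy

$$
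c^\top u\ \le\ \bar F(u)+c^\top u-\bar F(x^*)+\frac\varepsilon2\ \le\ \beta(c)+\frac1s\sum_iL_{F_i}(c,x^*)+\frac\varepsilon2\ \le\ \beta(c)+\gamma+\varepsilon .
$$

□

### 3.3 Removing the branching

We now turn a MIP for many copies into a relaxation for one copy. Points of $X^k$ are written as $(x_1,\dots,x_k)$ with each $x_i\in X$.

**Theorem 1** *Let $X\subseteq\{0,1\}^m$ and $C\subseteq[-1,1]^m$ be finite and nonempty, and let $\beta:C\to[-m,m]$. Suppose a MIP of size $N$ covers $X^k$. Suppose also that, for all $c_1,\dots,c_k\in C$, some tree with at most $T$ leaves proves*

$$\sum_{i=1}^kc_i^\top x_i\le\sum_{i=1}^k\beta(c_i)+1. \tag{3}$$

*Then, for every $\varepsilon\in(0,m]$, the set $X$ has a relaxation of size $O(Nm^2\varepsilon^{-2}\ln(2|C||X|))$ on which*

$$c^\top x\le\beta(c)+\varepsilon+\frac1k+8m\sqrt{\frac{\ln N\ln T}{k}}\qquad\text{for all }c\in C. \tag{4}$$

*The relaxation is linear if the MIP is linear.*

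*Proof* Let $\gamma=1/k+8m\sqrt{\ln N\ln T/k}$. Choose a tight box $B$, an index $i$, objectives $c_1,\dots,c_{i-1}\in C$, and solutions $x_{i+1},\dots,x_k\in X$. These choices define the function

$$F(u)=\sup_{z\in Q_B}\Big[\sum_{j<i}\big(c_j^\top z_j-\beta(c_j)\big)-\|z_i-u\|_1-\sum_{j>i}\|z_j-x_j\|_1\Big]. \tag{5}$$

It is finite and 1-Lipschitz. The box, the unit cube, and the absolute values take $O(p+mk)=O(N)$ further variables and linear inequalities. So $F$ is a potential of size $O(N)$. Let $\mathcal F$ be the finite set of all potentials (5).

**Claim 1** *For all distributions $\nu$ on $C$ and $\mu$ on $X$, some $F\in\mathcal F$ has $\mathbb E_{c\sim\nu,\,x\sim\mu}\,L_F(c,x)\le\gamma$.*

*Proof of Claim* Draw $c_1,\dots,c_k$ from $\nu$ and $x_1,\dots,x_k$ from $\mu$, all independently. Apply Lemma 2 to the random point $(x_1,\dots,x_k)$ and the random inequality (3). This gives a tight box $B$ that depends on the distributions but not on the draws. For $i=0,\dots,k$, let

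$$\Phi_i=\sup_{z\in Q_B}\Big[\sum_{j\le i}\big(c_j^\top z_j-\beta(c_j)\big)-\sum_{j>i}\|z_j-x_j\|_1\Big].$$

At one end, $-\Phi_0$ is the distance from the random point to $Q_B$. It is zero with probability at least $e^{-\Lambda}$, and changing one $x_j$ changes it by at most $m$.

At the other end, $\Phi_k\le1$ with probability at least $e^{-\Lambda}$, and changing one $c_j$ changes $\Phi_k$ by at most $4m$. Two applications of Proposition 1 give

$$\sum_{i=1}^k\mathbb E[\Phi_i-\Phi_{i-1}]=\mathbb E\,\Phi_k+\mathbb E[-\Phi_0]\le1+5m\sqrt{k\Lambda/2}\le k\gamma .$$

Hence some index $i$ has $\mathbb E[\Phi_i-\Phi_{i-1}]\le\gamma$. Fix $c_1,\dots,c_{i-1}$ and $x_{i+1},\dots,x_k$ so that the conditional expectation is still at most $\gamma$. Let $F$ be the resulting potential (5). Then $\Phi_{i-1}=F(x_i)$, and (2) gives

$$\Phi_i=\max_{u\in[0,1]^m}\big[F(u)+c_i^\top u\big]-\beta(c_i).$$

Thus $\Phi_i-\Phi_{i-1}=L_F(c_i,x_i)$. By independence, $c_i$ and $x_i$ still have distributions $\nu$ and $\mu$. ■

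Consider the finite zero-sum game in which one player picks $F\in\mathcal F$, the other picks $(c,x)\in C\times X$, and the first pays $L_F(c,x)$. Only the marginals of the second player's mixed strategy matter. So Claim 1 shows that the value of the game is at most $\gamma$. By the minimax theorem, some random $F\in\mathcal F$ has expected loss at most $\gamma$ at every pair. Lemma 3 completes the proof. □

To state the dichotomy, define a *problem* to be a family of instances $(X,C)$. Each has a nonempty feasible set $X\subseteq\{0,1\}^n$ and a nonempty set of objectives $C\subseteq\mathbb Z^n$. The problem is *closed under copies* if, with $(X,C)$, it contains $(X^k,C^k)$ for every $k$.

Clique with 0-1 weights is an example on any graph class closed under joins. Stable set, matching, maximum cut, and set packing with 0-1 weights are examples on any class closed under disjoint unions.

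**Theorem 2** *Fix $\rho\ge1$. Consider a problem that is closed under copies and whose objective coefficients are bounded in absolute value by a polynomial in $n$. The following are equivalent.*

*(a) For some $\delta>0$, the instances have polynomial-size models in which every objective is $\rho$-solved by a tree with $2^{O(n^{1-\delta})}$ leaves.*

*(b) The instances have polynomial-size models in which every objective is $\rho$-solved at the root.*

*Moreover, if these hold, then for every $\varepsilon\in(0,1)$ there are models of size polynomial in $n$ and $1/\varepsilon$ whose root bounds are at most $\rho\,\mathrm{opt}(c)+\varepsilon$. The theorem holds with linear models throughout, and also with semidefinite models throughout.*

*Proof* Clearly (b) implies (a). Assume (a), and take an instance $(X,C)$ of dimension $m$. Let $W\ge1$ be a polynomial bound on the absolute values of its objective coefficients.

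The instance $(X^k,C^k)$ has a model of size $N=\operatorname{poly}(mk)$, with trees satisfying $\ln T=O((mk)^{1-\delta})$. Optimal values add over the copies. So these trees prove (3) for the scaled objectives $c/(\rho W)$ and the targets $\mathrm{opt}(c)/W\in[-m,m]$.

Apply Theorem 1 with accuracy $\varepsilon'=\varepsilon/(2\rho W)$. We have

$$\frac{\ln N\ln T}{k}=O\big(mk^{-\delta}\ln(2mk)\big).$$

So some $k$ that is polynomial in $m$ and $1/\varepsilon'$ makes the last two terms of (4) sum to at most $\varepsilon'$. Also, $\ln(2|C||X|)=O(m\ln(3W))$. After undoing the scaling, we have a relaxation of $X$ of size polynomial in $m$ and $1/\varepsilon$ on which $c^\top x\le\rho\,\mathrm{opt}(c)+\varepsilon$ for all $c\in C$.

Append this relaxation to the model that (a) provides for $X$ itself, sharing only the variables $x$. The result is still a model of $X$. Taking $\varepsilon=1/2$ gives (b). □

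The next two remarks, both with $\rho=1$, show that the node threshold is nearly best possible and that variable branching is needed.

*Remark 1* Theorem 2 fails with $2^{O(n/\log n)}$ leaves in (a). Pad the clique vectors of $G_r$ with zeros to length $r^2$, allow all 0-1 objectives, and take all powers, so that $n=kr^2$. If $2^{8r}\le n$, writing out the convex hull of each copy gives a polynomial-size model that is exact at the root. Otherwise, complete enumeration uses $2^{8rk}=2^{O(n/\log n)}$ leaves. Yet (b) fails by Proposition 2.

*Remark 2* Theorem 2 fails for linear models if trees may branch on arbitrary integer combinations of variables. The value of a maximum matching is certified by the degree constraints and polynomially many odd-set inequalities. Each of these follows from one such branch whose other side is infeasible. However, Braun and Pokutta [4] show that additive error $1/4$ requires linear relaxations of exponential size, so (b) fails by the last part of the theorem.

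### 3.4 Restarts and conflict learning

Solvers also record partial assignments that have been ruled out, and use them to prune later nodes. Suppose that all integer variables are binary. A *$(T,w)$-certificate* for an inequality is a sequence $D_1,D_2,\dots$ of faces of $[0,1]^p$ that ends with the whole cube. Each $D_i$ fixes at most $w$ variables and comes with a tree that has at most $T$ leaves. For every leaf box $B$ of this tree, either the inequality holds on $R(B\cap D_i)$, or $B\cap D_i$ lies in an earlier face $D_j$.

The sequence may have any finite length. The learned faces are used for pruning and are not added to the relaxation as cuts.

**Proposition 4** *For binary integer variables and $w\ge1$, Lemma 2 holds for inequalities with $(T,w)$-certificates if $\Lambda$ is taken to be $5\ln N\ln(e^wT)$.*

*Proof* At most $M=(2p+1)^w$ faces fix at most $w$ variables. Start with the distribution of $y(x)$. While one of these faces has remaining mass strictly between $0$ and $1/(2M)$, delete the mass in it. Each face is emptied at most once, so more than half of the mass remains.

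For each such face $D$ with positive remaining mass, apply Lemma 1 to the remaining mass conditioned on $D$. Intersect the listed boxes with $D$. Altogether this gives at most $MK$ boxes, each with remaining mass at least $1/(2MK)$.

Given a certificate, let $D_i$ be its first face with positive remaining mass. For some leaf box $B$ of its tree, $B\cap D_i$ contains a listed box. So $B\cap D_i$ has positive remaining mass and lies in no earlier face. The inequality therefore holds on $R(B\cap D_i)$. The rest of the proof of Lemma 2 now applies, since $\ln(2MK)\le5(w+\ln T)\ln N$. □

Our lower bounds use the trees only through Lemma 2. They therefore extend to these certificates with $e^wT$ in place of $T$. In particular, the dichotomy allows any number of learned conflicts on $O(n^{1-\delta})$ variables each.

## 4 Worst-Case Analysis for Clique MIPs

Theorem 2 turns a lower bound for relaxations into a lower bound for branch-and-bound. For clique, this holds even when the solver may stop at a large optimality gap.

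**Corollary 1** *For no $\rho\ge1$ and $\delta>0$ do all graphs have polynomial-size linear or semidefinite clique models that $\rho$-solve every 0-1 objective with $2^{O(|V|^{1-\delta})}$ leaves.*

*Proof* Otherwise, Theorem 2 gives polynomial-size relaxations with $c^\top x\le\rho\,\mathrm{opt}(c)+1\le(\rho+1)\,\mathrm{opt}(c)$ for every nonzero 0-1 objective. This contradicts part 2 of Proposition 2. □

For exact optimization, we can prove a sharper bound without taking copies. The symmetries of $G_r$ take the place of the minimax step.

**Theorem 3** *For every large $d$, there is a graph with at most $d$ vertices, and hence degeneracy less than $d$, with the following property. If a linear or semidefinite model of its cliques has size $N$ and solves every 0-1 objective with at most $T$ leaves, then*

$$\ln N\cdot\ln(2T)=\Omega(d).$$

*Proof* Take $G_r$ from Proposition 2, where $r$ is the largest multiple of $\Delta$ with $8r\le d$. Note that $h=3r/\Delta$. Use the target $\beta(c)=3r/4$ for all $c\in C_r$.

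Draw $\alpha$ and $\sigma$ uniformly from $\mathbb F_2^h$. Apply Lemma 2 to the point $x^\alpha$ and the inequality $(c^\sigma)^\top x\le3r/4+1$. With the resulting box $B$, define

$$F(u)=-\inf_{z\in Q_B}\|z-u\|_1,$$

which is a potential of size $O(N)$. By (2),

$$L_F(c^\sigma,x^\alpha)=\Big[\sup_{z\in Q_B}(c^\sigma)^\top z-\frac{3r}4\Big]+\inf_{z\in Q_B}\|z-x^\alpha\|_1 .$$

Flipping one bit of $\sigma$ changes $8\Delta$ entries of $c^\sigma$. Flipping one bit of $\alpha$ changes $2\Delta$ entries of $x^\alpha$. Applying Proposition 1 to each of the two terms gives

$$\mathbb E\,L_F(c^\sigma,x^\alpha)\le\gamma:=1+10\Delta\sqrt{h\Lambda/2}.$$

For $g\in\mathbb F_2^h$, let $P_g$ permute the coordinates $(j,a)$ by adding to $a$ the restriction of $g$ to the unknowns of equation $j$. Then $P_gx^\alpha=x^{\alpha+g}$ and $P_gc^\sigma=c^{\sigma+g}$, so

$$L_{F\circ P_g}(c^\sigma,x^\alpha)=L_F(c^{\sigma+g},x^{\alpha+g}).$$

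For fixed $\alpha,\sigma$ and uniform $g$, both $\alpha+g$ and $\sigma+g$ are uniform. Thus the random potential $F\circ P_g$ has expected loss at most $\gamma$ at every pair in $C_r\times X_r$.

Lemma 3, with $m=8r$ and $\varepsilon=r/16$, now gives a relaxation of $X_r$ of size $O(Nr)$. On it, $c^\top x\le13r/16+\gamma$ for all $c\in C_r$.

If $\gamma\le r/16$, then Proposition 2 forces $\ln N=\Omega(r)$. Otherwise, the definition of $\gamma$ gives $5\ln N\ln T=\Lambda=\Omega(r)$. The theorem follows in both cases. □

So polynomial-size models need $2^{\Omega(d/\log d)}$ nodes on these graphs. This covers the theta relaxation and every fixed level of the Lasserre hierarchy. It also covers any cuts that such a relaxation implies, such as the independent set inequalities, because imposing them all at the root only tightens the leaves.

For comparison, the recurrence of [25] gives their conflict-Balas model a tree with $O(\varphi^d|V|)$ leaves for arbitrary weights. One first branches on the subproblem indicators, and then always on one end of a conflict between two free vertices. The two bounds differ by a logarithmic factor in the exponent.

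## 5 Worst-Case Analysis for Quadratic MIPs on Every Graph

Now suppose that conflicts carry penalties or rewards instead of being forbidden. For a graph $H=(V,E)$ of interacting pairs, this is linear optimization over

$$\mathrm{BQ}(H)=\big\{x\in\{0,1\}^{V\cup E}:x_{uv}=x_ux_v\ \text{ for all } uv\in E\big\}.$$

Let $\tau_t(H)$ be the least number of vertices whose deletion leaves treewidth at most $t$. Let $\operatorname{pack}_t(H)$ be the largest number of vertex-disjoint subgraphs of treewidth greater than $t$.

We show that a graph with large $\tau_t$ contains many independent copies of a hard instance. The first lemma finds one copy. Planar gadgets were used in this way for extension complexity by Aboulker et al. [1].

**Lemma 4** *For $r$ as in Proposition 2, there is an integer $t(r)=r^{O(1)}$ with the following property. Every graph $H$ of treewidth greater than $t(r)$ has $8r$ designated vertices and an affine function $q$ with integer coefficients such that $q\ge0$ on $\mathrm{BQ}(H)$. The zeros of $q$ in $\mathrm{BQ}(H)$, restricted to the designated vertices, form exactly $X_r$.*

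*Proof* The map $\alpha\mapsto x^\alpha$ is computed by a circuit of size $O(r)$. We build it from NAND gates with one outgoing wire and from copy vertices for fan-out, with a separate copy vertex for each output. Draw it in the plane with $O(r^2)$ crossings. Replace each crossing by the standard planar crossover [23], which consists of three XOR circuits of four NAND gates each.

Next, replace each gate, a vertex of degree three, by a triangle with one corner on each wire. The result is a planar graph $P$ with $O(r^2)$ vertices.

Give each wire $uv$ the penalty $x_u+x_v-2x_{uv}$. Give each triangle, with input corners $a,b$ and output corner $o$, the penalty

$$3-2x_a-2x_b-3x_o+x_{ab}+2x_{ao}+2x_{bo}.$$

Both are nonnegative on $\mathrm{BQ}(P)$. The first vanishes exactly when $x_u=x_v$, and the second exactly when $x_o=1-x_ax_b$. So their sum $q_P$ over all wires and triangles vanishes exactly on correct evaluations of the circuit.

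By Proposition 3, $P$ is a minor of $H$ if $t(r)$ is a large enough polynomial. Choose a representative vertex and a spanning tree in each branch set. For each edge of $P$, choose an edge of $H$ between the corresponding branch sets. Rewrite $q_P$ in the variables of the chosen vertices and edges.

Finally, add $M(x_u+x_v-2x_{uv})$ for every spanning tree edge $uv$, where the integer $M$ exceeds the sum of the absolute values of all coefficients of $q_P$. The resulting function $q$ is positive unless every branch set is constant, and in that case it agrees with $q_P$. Designate the representatives of the outputs. □

The second lemma supplies many disjoint places to put a copy. It is a known Erdős–Pósa argument [6, 16], which we include to track the dependence on $t$.

**Lemma 5** *For $t\ge1$ and $|V|\ge3$, we have $\tau_t(H)\le\operatorname{pack}_t(H)\cdot t^2\operatorname{polylog}|V|$.*

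*Proof* Consider a subgraph $H'$ with $\operatorname{pack}_t(H')=k\ge1$. By Proposition 3, it has a tree decomposition whose bags have at most $k\Gamma$ vertices, where $\Gamma=t^2\operatorname{polylog}|V|$.

Deleting some bag leaves only components with packing number at most $k/2$. Otherwise, direct each bag toward the part of the decomposition tree that holds a component with larger packing number. Two adjacent bags then point at each other. Their components are disjoint and together pack more than $k$ subgraphs, a contradiction.

Starting with $H$, delete such a bag and recurse on the components with positive packing number. Each level of the recursion deletes at most $\operatorname{pack}_t(H)\,\Gamma$ vertices, and there are at most $1+\log_2|V|$ levels. What remains has treewidth at most $t$. □

We can now bound the best possible node count from both sides. The upper bound is standard.

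**Theorem 4** *There is an absolute constant $a$ such that the following hold for every graph $H=(V,E)$ with at least three vertices.*

1. *For every $t\ge1$, some linear model of $\mathrm{BQ}(H)$ of size $2^{O(t)}|V|+O(|E|)$ solves every integer objective with $2^{\tau_t(H)}$ leaves.*
2. *If a linear or semidefinite model of $\mathrm{BQ}(H)$ has size $N$ and solves every integer objective with at most $T$ leaves, then*
$$T\ge2^{\tau_t(H)/t}\qquad\text{for }t=\lceil a\ln^aN\rceil .$$

*Proof* For part 1, let $S$ be a smallest deletion set. The convex hull of $\mathrm{BQ}(H-S)$ has a linear extended formulation of size $2^{O(t)}|V|$ [19]. Make all vertex variables binary, and add

$$\max\{0,x_u+x_v-1\}\le x_{uv}\le\min\{x_u,x_v\}\qquad\text{for all }uv\in E.$$

Branch on all vertices of $S$. At a leaf, the variable of each edge that meets $S$ is constant or equals a vertex variable of $H-S$. So the projection of each leaf relaxation is a convex hull of feasible points.

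For part 2, suppose Theorem 1 is applied to $X_r$ and $C_r$ with $\varepsilon=r/16$ and a MIP of size $N+1$. Its relaxation then has size $O(Nr)$, whatever the number of copies. Choose $r=O(\ln N)$ as in Proposition 2, with $r\ge32$, so that this size is less than $e^{\kappa r}$.

Let $k=\operatorname{pack}_{t(r)}(H)$. We show that $k=O(\ln N\ln T)$, and we may assume $k\ge1$. Apply Lemma 4 to each of $k$ disjoint subgraphs of treewidth greater than $t(r)$. Let $x_1,\dots,x_k$ be the designated blocks of variables, and let $q$ be the sum of the $k$ penalties. Appending $q\le0$ to the model gives a MIP of size $N+1$ that covers $X_r^k$.

For $c_1,\dots,c_k\in C_r$, consider the objective

$$\sum_ic_i^\top x_i-8rk\,q .$$

Its constant term has no effect on which trees solve it. On $\mathrm{BQ}(H)$, its value is at most $3rk/4$ where $q=0$, and at most zero elsewhere. So, once $q\le0$ is appended, a tree that solves this objective proves (3) with $\beta\equiv3r/4$.

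Theorem 1 therefore applies. By Proposition 2 and the choice of $r$, the bound (4) must exceed $7r/8$:

$$\frac{3r}4+\frac r{16}+\frac1k+64r\sqrt{\frac{\ln(N+1)\ln T}k}>\frac{7r}8 .$$

Since $1/k\le r/32$, this gives $k=O(\ln N\ln T)$.

Lemma 5 now shows that $\tau_{t(r)}(H)\le\operatorname{polylog}(N)\log_2T$. Choose $a$ so that $t$ is at least both this polylogarithmic factor and $t(r)$. Then $\tau_t(H)\le\tau_{t(r)}(H)\le t\log_2T$. □

Theorem 4 identifies the graph parameters that admit guarantees of the kind sought in [25]. Below, quasi-polynomial means $2^{\operatorname{polylog}|V|}$.

**Corollary 2** *Let $f\ge1$ be a parameter on a class of graphs. The following are equivalent.*

1. *The sets $\mathrm{BQ}(H)$ have quasi-polynomial-size models that solve every integer objective with $2^{f(H)\operatorname{polylog}|V|}$ leaves.*
2. *For some $t=\operatorname{polylog}|V|$, the graphs satisfy $\tau_t(H)\le f(H)\operatorname{polylog}|V|$.*

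*This holds whether the models are linear or semidefinite.*

*Proof* Part 2 of Theorem 4, with $\ln N=\operatorname{polylog}|V|$, gives the forward implication. Part 1 gives the reverse implication with linear models. □

For example, the square grid on $n$ vertices has treewidth $\sqrt n$, so dynamic programming handles it in $2^{O(\sqrt n)}$ steps. For $t<\sqrt n$, however, it has $\Omega(n/t^2)$ disjoint subgrids of treewidth greater than $t$. Every quasi-polynomial-size model thus needs $2^{n/\operatorname{polylog}n}$ nodes for some objective.

## 6 Conclusion and Future Research

We studied objective-independent MIPs under variable branching. For problems that are closed under copies and have polynomially bounded weights, a polynomial-size formulation with a $2^{O(n^{1-\delta})}$ node guarantee exists exactly when there is one that needs no branching. The same method shows that the degeneracy bound of [25] is optimal for weighted clique up to a logarithmic factor in the exponent. It also characterizes the achievable guarantees for binary quadratic optimization on every graph, up to polylogarithmic factors.

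Several questions remain. Can Theorem 3 be improved to $2^{\Omega(d)}$ nodes for polynomial-size models? Theorem 1 is an existence result, so when can its relaxation be built efficiently? Does the dichotomy survive the learning of arbitrarily long conflicts? Finally, our bounds do not cover general split cuts or models built for a single objective, and it would be valuable to know which clique lower bounds hold for natural classes of these.
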